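# Minimal Clifford Measurement by a Single Ising Module under Global Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal Clifford measurement (MCM) of Zhang, Liu and Zhou reproduces the Clifford shadow channel on $n$ qubits with $2^n+1$ mutually unbiased bases (MUB). Its circuits are assembled from $2n-1$ fixed modules with all-to-all connectivity. We show that one module on a line is enough. The module is a nearest-neighbour Ising pulse with a suitable static pattern of phase gates. The only other operations are single-qubit Clifford rotations applied equally to all qubits. These operations realize an MCM with $n+O(1)$ uses of the module on average, and $2n+O(1)$ at most. The average is optimal up to an additive constant among schemes that repeat one diagonal Clifford module, of any connectivity, between global Clifford rotations. The proof identifies the Ising pulses along the three Pauli axes with the generators of a Ramanujan graph. If one qubit is read out along a different axis, the same pulses realize a constant-variance shadow protocol with $2n+O(1)$ uses on average. We do not find the shortest sequences efficiently, but any prescribed basis of the MCM can be compiled into $6n+O(\log n)$ pulses in expected polynomial time.

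## I. Introduction

Shadow estimation predicts many properties of a quantum state from randomized measurements [1]. For global properties such as fidelities, the standard protocol applies a freshly sampled $n$-qubit Clifford circuit to every copy. It is therefore natural to ask how little control suffices to obtain the same measurement channel.

Zhang, Liu and Zhou [2] showed that $2^n+1$ Clifford circuits are necessary and sufficient, and called such an ensemble a minimal Clifford measurement (MCM). They built all its circuits from $2n-1$ fixed modules of S and CZ gates, so that only these modules need calibration. The modules couple distant qubits and must be switched separately.

Other constructions save different resources. Following Cleve *et al.* [3], Yang and Zhu [4] obtained ancilla-free MUB circuits of depth $O(\log n)$ with all-to-all connectivity. On a line, any CZ layer can be synthesized in two-qubit depth $2n+2$, up to reversing the qubits [5]. Both approaches address gates individually. Cyclic MUB [6] use a single fixed circuit, but repeat it exponentially many times. A globally driven Ising chain is universal [7], at a cost of order $n$ pulses per simulated gate. The analog shadow protocols of Ref. [8] use global control together with ancillas.

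In this work, we reduce the $2n-1$ modules to one nearest-neighbour module, with no ancillas and no switchable local control. We prove that $n\pm O(1)$ repetitions on average are necessary and sufficient when a diagonal Clifford module is interleaved with global Clifford rotations (Sec. III). The matrices that describe our pulses are those of the Tillich–Zémor hash function [9], for which the algorithms of Ref. [10] produce words of length of order $n^2$ or more. Our main observation is that the pulses are also the generators of Morgenstern's cubic Ramanujan graphs [11]. We have not seen this identification stated before. We then rotate the readout of one qubit and obtain the constant-variance measurement of Ref. [4], with a matching lower bound in the same model (Sec. IV). Finally, we show how to sample and synthesize pulse sequences efficiently (Sec. V).

The saving is in connectivity and control. Our MCM circuits contain about $n^2$ CZ gates on average, which is more than those of Refs. [2, 4].

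## II. Preliminaries for MCM and global control

Let $n\ge2$ and $d=2^n$. We consider Pauli operators up to phase. A Clifford circuit followed by a computational-basis readout measures a stabilizer basis, which we identify with its group $L$ of $d$ commuting Pauli operators. By Lemma 1 of Ref. [2], the measurement channel is
$$\mathcal M(\rho|L)=\frac1d\sum_{P\in L}\operatorname{tr}(\rho P)P .$$
An ensemble therefore has the Clifford channel $\mathcal M_{Cl}(\rho)=(\rho+\mathbb I)/(d+1)$ exactly when each non-identity Pauli operator lies in $L$ with probability $1/(d+1)$.

An MCM consists of $d+1$ groups that partition the non-identity Pauli operators. Writing $A_{xy}$ for matrix elements in the basis $L$, an MCM satisfies
$$\sum_{L}\sum_x A_{xx}A'_{xx}=\operatorname{tr}(AA')+\operatorname{tr}A\operatorname{tr}A' .\tag{1}$$

A *module* $W$ is any product of S and CZ gates. Given $W$ and a fixed readout Clifford $C$, a *globally controlled circuit of length $k$* is
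$$U=C\,R_k^{\otimes n}\,W\,R_{k-1}^{\otimes n}\cdots W\,R_0^{\otimes n},\tag{2}$$
where the $R_j$ are single-qubit Clifford gates. Only $k$ and the $R_j$ may change between shots.

For an axis $a\in\{X,Y,Z\}$, let $W_a$ be the conjugate of $W$ by a global rotation that takes $Z$ to $a$. The module commutes with $\mathrm S^{\otimes n}$, and $W^2$ is a Pauli operator. Up to Pauli operators, the $W_a$ are thus well-defined involutions, and global rotations permute them by conjugation. We call them *pulses*.

## III. Minimal Clifford measurement from a single module

We study the following counterpart of the minimization in Ref. [2].

**Task 1.** Choose $W$, $C$ and a distribution on the circuits (2) whose channel is $\mathcal M_{Cl}$, so that the expected length is minimal.

We begin with lower bounds, which are proved in Appendix A.

**Proposition 1.**

(a) Every solution of Task 1 has expected length greater than $n-6$.

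(b) Suppose that $W$ couples only neighbours on a line and $C=\mathbb I$. Even if the global rotations are replaced by arbitrary site-dependent single-qubit unitaries, the channel $\mathcal M_{Cl}$ requires expected length at least $\lfloor n/2\rfloor-1$.

To attain the first bound, we take the Ising pulse
$$W=\prod_{i=0}^{n-2}\mathrm{CZ}_{i,i+1}\prod_{i=0}^{n-1}\mathrm S_i^{h_i},\qquad h\in\{0,1\}^n .\tag{3}$$
Let $B$ be the binary tridiagonal matrix with $B_{ii}=h_i$ and $B_{i,i+1}=B_{i+1,i}=1$. We call $h$ *admissible* if the characteristic polynomial $p(t)$ of $B$ is irreducible over $\mathbb F_2$.

**Proposition 2** (Mesirov and Sweet [12]; see also [13]). Every irreducible binary polynomial of degree $n\ge2$ arises from some admissible $h$, which can be found in polynomial time.

A proof is included in Appendix D. For many $n$, a uniform chain with one boundary phase works. Indeed, $h=(1,0,\dots,0)$ gives $p(u+u^{-1})=\sum_{j=-n}^n u^j$. This $p$ is irreducible whenever $2n+1$ is prime and $2$ and $-1$ generate its multiplicative group, for example when $n=3,5,6,9,11,14,18,23$.

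Fix an admissible $h$. As in the construction of cyclic MUB [6], $F=\mathbb F_2[B]$ is a field of $d$ symmetric matrices. We write $\theta$ for $B$ regarded as an element of $F$. Let $\mathbf e=(1,0,\dots,0)^T$, and label the Pauli operator $X^{\alpha\mathbf e}Z^{\beta\mathbf e}$ by the column $(\alpha,\beta)\in F^2$. Operators with labels $u$ and $u'$ commute exactly when $\mathbf e^T\det(u,u')\,\mathbf e=0$.

Hence the $d+1$ one-dimensional $F$-subspaces of $F^2$, which we call *lines*, form an MCM. The lines $L_a=Fu_a$ with
$$u_X=(1,0),\qquad u_Y=(1,1),\qquad u_Z=(0,1)$$
correspond to measuring every qubit along the axis $a$.

This MCM differs from that of Ref. [2] by a fixed CNOT circuit, which never has to be applied. With $G=(\mathbf e,B\mathbf e,\dots,B^{n-1}\mathbf e)$, the matrices $G^TvG$ for $v\in F$ are the Hankel matrices of Ref. [2], up to relabelling.

The global rotations act on labels as $SL_2(\mathbb F_2)$. The pulse $W_a$ acts as $w_a(u)=u+\theta\det(u_a,u)\,u_a$, that is,
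$$w_X=\begin{pmatrix}1&\theta\\0&1\end{pmatrix},\qquad w_Y=\begin{pmatrix}1+\theta&\theta\\\theta&1+\theta\end{pmatrix},\qquad w_Z=\begin{pmatrix}1&0\\\theta&1\end{pmatrix}.\tag{4}$$

**Lemma 1.** The matrices (4) generate $SL_2(F)$. The adjacency operator of their Cayley graph has the simple eigenvalue $3$, and all its other eigenvalues lie in $[-2\sqrt2,2\sqrt2]$.

Call a sequence of axes $(a_0,\dots,a_k)$ *reduced* if consecutive axes differ. There are $3\cdot2^k$ such sequences. Applying $W_{a_k},\dots,W_{a_1}$ in this order and reading every qubit along $a_0$ is a circuit of length $k$. It measures the basis $w_{a_k}\cdots w_{a_1}L_{a_0}$. The next lemma shows that these bases equidistribute almost as soon as their number allows. We state it in a form that also covers Sec. IV.

**Lemma 2.** Let $SL_2(F)$ act transitively on a finite set $\Omega$ with an equivariant map to the set of lines. For each axis $a$, let $\Sigma_a\subset\Omega$ consist of $m$ points lying over $L_a$, with $w_a\Sigma_a=\Sigma_a$. Let $q_k$ be the distribution of $w_{a_k}\cdots w_{a_1}\xi$ for a uniform reduced sequence and a uniform $\xi\in\Sigma_{a_0}$. Then
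$$\Delta_k:=|\Omega|\sum_{\xi\in\Omega}\Big(q_k(\xi)-\frac1{|\Omega|}\Big)^2\le 2\Big\lceil\frac{2(k+1)}n\Big\rceil^2\,\frac{|\Omega|}{m\,2^k}.\tag{5}$$
In particular, $q_k$ vanishes on at most a fraction $\Delta_k$ of $\Omega$.

Both lemmas are proved in Appendix B. They lead to our main result.

**Theorem 1.** For every admissible $h$, each of the $2^n+1$ lines is measured by a circuit (2) with the module (3) and $C=\mathbb I$. For $n\ge20$, the shortest such circuits have average length less than $n+8$ and maximal length at most $2n+6$.

*Proof.* The first claim follows from Lemma 1. Apply Lemma 2 to the set of lines, with $\Sigma_a=\{L_a\}$. For $n\ge20$ and $k\le2n+6$, the ceiling in Eq. (5) is at most $5$, so $\Delta_k\le51\cdot2^{n-k}$.

At $k=2n+6$, the number of lines not reached is at most $51(d+1)/(64d)<1$. The average length is at most
$$n+\sum_{j\ge0}\min(1,51\cdot2^{-j})<n+8 .\qquad\square$$

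For $n\ge20$, the optimum of Task 1 thus lies between $n-6$ and $n+8$. No module, however nonlocal, improves on the Ising chain by more than 14 repetitions on average.

As an example, take $n=3$ and $h=(1,0,0)$. The six reduced sequences with $k=1$ give the lines with slopes
$$\theta,\quad 1+\theta,\quad \frac1\theta,\quad \frac1{1+\theta},\quad \frac\theta{1+\theta},\quad \frac{1+\theta}\theta .$$
These are the six elements of $\mathbb F_8\setminus\mathbb F_2$. All nine bases are therefore measured with at most one pulse.

## IV. Performance analysis and constant variance

An MCM has worst-case variance of order $2^n\operatorname{tr}(O_0^2)$, where $O_0$ is the traceless part of the observable [2]. Yang and Zhu [4] removed the exponential factor by measuring superpositions of pairs of MUB vectors. Their circuit ends with a random, individually addressed CNOT tree. We show that the Ising pulses supply this randomness by themselves.

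A *pair setting* $(L,L')$ consists of a line $L$ and a stabilizer basis $L'$ with $|L\cap L'|=d/2$. A line has $d-1$ subgroups of index two, and each lies in two other stabilizer bases. There are therefore $2(d^2-1)$ pair settings.

Take $C=\mathrm H_0$ in Eq. (2), so that qubit $0$ is always read along $X$ and the other qubits along $Z$. The circuit then measures the basis $L'$ of a pair setting, where $L$ is the line it would measure without $C$. For an outcome $\mathbf b$, let $\mathbf b'$ be $\mathbf b$ with bit $0$ flipped. The snapshot of Ref. [4] becomes
$$\hat\rho=\frac{\mathbb I}d+\frac{d^2-1}{d}\,U^\dagger\big(|\mathbf b\rangle\langle\mathbf b|-|\mathbf b'\rangle\langle\mathbf b'|\big)U .\tag{6}$$

**Theorem 2.** For every admissible $h$, each pair setting is measured by a circuit (2) with the module (3) and $C=\mathrm H_0$. For $n\ge20$, the shortest such circuits have average length less than $2n+10$ and maximal length at most $4n+9$. For a uniformly random pair setting, the snapshot (6) is unbiased, and
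$$\operatorname{Var}\big[\operatorname{tr}(O\hat\rho)\big]\le4\operatorname{tr}(O_0^2)$$
for all states and observables.

The proof is in Appendix C. The variance statement is due to Ref. [4], where the constant is sharpened to $3$. The new content is the realization under global control and its length. That length is optimal up to an additive constant, in the following sense.

**Proposition 3.** Fix any $W$ and $C$. Suppose that a protocol built from the circuits (2) has unbiased snapshots that do not depend on the observable. Suppose also that its variance is at most $V\operatorname{tr}(O_0^2)$ for all states and observables. Then its circuit length, averaged with equal weights over the distinct bases it uses, is at least $2n-\log_2(V+1)-6$.

The proof, in Appendix A, uses the fact that constant variance requires $\Omega(d^2)$ bases, due to Yang, Chen and Zhu [14].

## V. Efficient circuit sampling and synthesis

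Theorems 1 and 2 bound the shortest circuits but do not construct them efficiently. We give two efficient alternatives.

*Circuit sampling.* Uniformly random settings need no compilation. One draws a random reduced sequence, which costs one random bit per pulse, and tracks the resulting Clifford circuit classically. For pair settings, one more bit selects the readout axis of qubit $0$ through the last global rotation.

**Corollary 1.** Let $h$ be admissible, $n\ge20$, $0<\delta<1$ and $N/\delta^2\le2^n$. Put $\nu=1$ for the MCM and $\nu=2$ for pair settings. Use independent random reduced sequences of length
$$k=\nu n+\lceil\log_2(N/\delta^2)\rceil+6 .$$
Then the settings and observed projectors of $N$ shots are within total variation distance $\delta$ of those of the exact protocol.

*Proof.* Lemma 2 applies with $|\Omega|/m\le(1+2^{-n})2^{\nu n}$; for $\nu=2$, see Appendix C. The ceiling in Eq. (5) is at most $7$, so $\Delta_k<2\delta^2/N$. The relative entropy of $q_k$ with respect to the uniform distribution is at most the $\chi^2$-divergence $\Delta_k$. By Pinsker's inequality, the distance for $N$ shots is at most $\sqrt{N\Delta_k/2}<\delta$. $\square$

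*Circuit synthesis.* The biased-MCM scheme of Ref. [2] selects its bases according to the observable, so it needs a circuit for a prescribed line.

**Theorem 3.** There is a randomized algorithm that, given an admissible $h$ and a line $L$, runs in expected time polynomial in $n$ and outputs a circuit (2) of length $6n+O(\log n)$ that measures $L$ exactly.

The algorithm is given in Appendix D.

## VI. Conclusion and Outlook

The $2n-1$ all-to-all modules of the MCM can be replaced by one nearest-neighbour Ising pulse. Under global Clifford control, the average number of pulses is $n\pm O(1)$ for the Clifford channel. For constant variance it is $2n\pm O(1)$, in the sense of Proposition 3.

Three questions remain. First, our upper and lower bounds on the maximal length differ by a factor of two, the same gap that appears in the standard diameter bound for Ramanujan graphs. Second, efficient synthesis of a prescribed basis costs about six times the optimal average length. Third, we have not analysed noise. Since the same entangling pulse is used throughout, its errors may be easier to calibrate, but they may also add up coherently.

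## Appendix A: Lower bounds

### 1. Counting globally controlled bases

Pauli factors only relabel outcomes, so we may ignore them. Move the global rotations in Eq. (2) to the left, and cancel equal neighbouring pulses. A circuit of length at most $k$ becomes $C\,R^{\otimes n}W_{a_1}\cdots W_{a_j}$, with $j\le k$ and consecutive axes distinct. There are six classes of $R$. These circuits therefore measure at most $6(3\cdot2^k-2)<18\cdot2^k$ bases.

Suppose that a distribution on circuits gives each basis probability at most $2^{-\Lambda}$. Its length $\ell$ then satisfies $\Pr[\ell\le\Lambda-x]\le18\cdot2^{-x}$ for $x\ge0$. Hence
$$\mathbb E\,\ell\ \ge\ \Lambda-\int_0^\infty\min(1,18\cdot2^{-x})\,dx\ >\ \Lambda-5.7 .\tag{7}$$

### 2. Proof of Proposition 1

(a) Each non-identity Pauli operator is measured with probability $1/(d+1)$. Every basis therefore has probability less than $2^{-n}$, and Eq. (7) applies with $\Lambda=n$.

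(b) Cut the line after $\lfloor n/2\rfloor$ qubits, and let $d_1$ and $d_2$ be the dimensions of the two parts. Write $\Phi_{U,\mathbf b}=U^\dagger|\mathbf b\rangle\langle\mathbf b|U$. The channel equals $\mathcal M_{Cl}$ exactly when
$$\mathbb E_U\sum_{\mathbf b}\Phi_{U,\mathbf b}^{\otimes2}=\frac{\mathbb I+\mathbb S}{d+1},$$
where $\mathbb S$ is the swap. The mean subsystem purity of the basis states is thus $(d_1+d_2)/(d+1)\le2^{1-\lfloor n/2\rfloor}$.

Each use of $W$ contains at most one CZ gate across the cut. The basis states of a circuit of length $\ell$ therefore have Schmidt rank at most $2^\ell$, and purity at least $2^{-\ell}$. Jensen's inequality gives $2^{-\mathbb E\ell}\le2^{1-\lfloor n/2\rfloor}$. $\square$

### 3. Proof of Proposition 3

Averaging the snapshots over circuits that measure the same basis preserves unbiasedness and does not increase the variance. We may therefore assume that there are $K$ distinct bases $L$, with probabilities $\mu_L$, projectors $\Phi_{L,x}$ and snapshots $\hat\rho_{L,x}$. Put
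$$\tau_{L,x}=\operatorname{tr}\big[(\Phi_{L,x}-\mathbb I/d)\,\hat\rho_{L,x}\big].$$

By unbiasedness, $A\mapsto\sum_{L,x}\mu_L\operatorname{tr}(A\Phi_{L,x})\hat\rho_{L,x}$ is the identity map. Its trace on the traceless matrices gives $\sum_{L,x}\mu_L\tau_{L,x}=d^2-1$.

For $\rho=\Phi_{L,x}$ and $O=\Phi_{L,x}-\mathbb I/d$, the second moment of the estimator is at least $\mu_L\tau_{L,x}^2$ and at most $V+1$. Hence
$$d^2-1\le d\sum_L\sqrt{\mu_L(V+1)}\le d\sqrt{K(V+1)} .$$
Since $d\ge4$, we obtain $\log_2K\ge2n-\log_2(V+1)-0.2$. Now apply Eq. (7) with $\Lambda=\log_2K$. $\square$

## Appendix B: Ising pulses and Ramanujan graphs

### 1. The cubic Ramanujan graphs

Let $\mathcal R=\mathbb F_2[y,\,1/y,\,1/(1+y)]$. Let $\mathcal A$ be the $\mathcal R$-algebra with basis $1,\omega,z,\omega z$ and relations
$$\omega^2+\omega+1=0,\qquad z\omega=\omega^2z,\qquad z^2=1+y .$$
Let $\Gamma\subset\mathcal A^\times/\mathcal R^\times$ be generated by the three involutions $1+\omega^jz^{-1}$, $j=0,1,2$. We use the following known result.

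**Fact.** For every maximal ideal $I$ of $\mathcal R$, consider the image of $\Gamma$ in $(\mathcal A/I\mathcal A)^\times/(\mathcal R/I)^\times$. Each eigenvalue of its Cayley graph, with respect to these three generators, equals $\pm3$ or lies in $[-2\sqrt2,2\sqrt2]$.

These are Morgenstern's graphs [11], in the formulation of Lubotzky, Samuels and Vishne. By Definition 4.7 and Proposition 4.8 of Ref. [15], $\Gamma$ is a congruence subgroup that acts simply transitively on the cubic Bruhat–Tits tree. The Cayley graph is therefore covered by a principal congruence quotient of that tree, which is Ramanujan by Theorem 1.2 of Ref. [16]. (The numbering refers to the arXiv versions.) That theorem assumes the Jacquet–Langlands correspondence, which is classical for quaternion algebras. The underlying eigenvalue bound is Drinfeld's [17].

### 2. Proof of Lemma 1

By Dickson's classification [18], a proper subgroup of $SL_2(2^n)$ has one of three forms. It fixes a line, or lies in a dihedral group of order $2(2^n\pm1)$, or is conjugate to $SL_2$ of a proper subfield. We exclude each case.

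- The only line fixed by $w_a$ is $L_a$, so the generators fix no common line.
- In a dihedral group of twice odd order, a product of three involutions is an involution, which has trace zero. However, $\operatorname{tr}(w_Xw_Yw_Z)=\theta^2(1+\theta)\ne0$.
- The trace $\operatorname{tr}(w_Xw_Z)=\theta^2$ generates $F$.

Thus the $w_a$ generate $SL_2(F)$. This group is simple and non-abelian, so the Cayley graph is connected and not bipartite. The eigenvalue $3$ is therefore simple, and $-3$ does not occur.

Let $\sigma_a(u)=u+\det(u_a,u)u_a$ be the three involutions of $SL_2(\mathbb F_2)$. The assignment
$$y\mapsto\theta^{-2},\qquad \omega\mapsto\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad z\mapsto(1+\theta^{-1})\,\sigma_Z$$
respects the relations of $\mathcal A$. Let $I$ be the kernel of $\mathcal R\to F$. This map is onto, and the images of $1,\omega,z,\omega z$ form a basis of $M_2(F)$. Hence $\mathcal A/I\mathcal A\cong M_2(F)$.

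The three generators of $\Gamma$ map to
$$1+\frac{\theta}{1+\theta}\,\sigma_a=\frac{w_a}{1+\theta},\qquad a\in\{X,Y,Z\}.$$
In characteristic two, $SL_2(F)\to PGL_2(F)$ is an isomorphism. Our Cayley graph is therefore the graph in the Fact. $\square$

### 3. Proof of Lemma 2

The spectral bound alone would give Eq. (5) with an extra factor of order $n^2$, as in Ref. [19]. We remove it by an idea of Nestoridi and Sarnak [20], which exploits the absence of short cycles near the starting point.

*Step 1: short sequences do not return to an axis.* Let $(a_0,\dots,a_k)$ be reduced, and put
$$c_a=\det(u_a,\ w_{a_k}\cdots w_{a_1}u_{a_0}).$$
Regard the $c_a$ as polynomials in $\theta$. For $k=0$, we have $c_{a_0}=0$ and the other two equal $1$. Applying $w_a$ leaves $c_a$ unchanged and adds $\theta c_a$ to the other two.

By induction, for $k\ge1$ the polynomial $c_{a_k}$ has degree $k-1$ and the other two have degree $k$. If $1\le k\le n-1$, all three are nonzero in $F$. The resulting line is then none of $L_X,L_Y,L_Z$.

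*Step 2: a Chebyshev recurrence.* Let the $w_a$ act on real functions on $\Omega$, and let $A$ be the sum of these three operators. It is symmetric. Its eigenfunctions lift to the Cayley graph, so by Lemma 1 its spectrum on functions of mean zero lies in $[-2\sqrt2,2\sqrt2]$.

Define
$$f_k=\sum_{(a_0,\dots,a_k)\ \text{reduced}}w_{a_k}\cdots w_{a_1}\mathbf 1_{\Sigma_{a_0}}=3m\,2^k\,q_k .$$
Then $\|f_0\|^2=3m$. Since $w_a\Sigma_a=\Sigma_a$ and $w_a^2=1$, we have $Af_0=f_0+f_1$, and $Af_k=f_{k+1}+2f_{k-1}$ for $k\ge1$.

The partial sums $g_k=f_0+\dots+f_k$, with $g_{-1}=0$, satisfy $Ag_k=g_{k+1}+2g_{k-1}$. It follows that
$$g_k=2^{k/2}\,\mathsf U_k\big(A/(2\sqrt2)\big)f_0,\qquad \mathsf U_k(\cos\phi)=\frac{\sin((k+1)\phi)}{\sin\phi}.$$

*Step 3: short lengths.* Step 1 gives $\langle f_0,g_l\rangle=\|f_0\|^2$ for $0\le l\le n-1$. The identity $\mathsf U_j^2=\sum_{i=0}^j\mathsf U_{2i}$ then yields, for $2j\le n-1$,
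$$2^{-j}\|g_j\|^2=\sum_{i=0}^j2^{-i}\langle f_0,g_{2i}\rangle<2\|f_0\|^2 .\tag{8}$$

*Step 4: all lengths.* Let $\kappa=\lceil2(k+1)/n\rceil$. Write $k+1=\sum_i(j_i+1)$ with at most $\kappa$ terms, each satisfying $0\le2j_i\le n-1$. Since $|\sin(x+x')|\le|\sin x|+|\sin x'|$, we have $|\mathsf U_k|\le\sum_i|\mathsf U_{j_i}|$ on $[-1,1]$.

Let $\perp$ denote the component of mean zero. The spectral theorem, the triangle inequality and Eq. (8) give
$$2^{-k/2}\|g_k^\perp\|\le\sum_i2^{-j_i/2}\|g_{j_i}^\perp\|\le\sqrt2\,\kappa\,\|f_0\| .$$
The same bound holds for $2^{-(k-1)/2}\|g_{k-1}^\perp\|$. Since $f_k=g_k-g_{k-1}$,
$$\|f_k^\perp\|\le(1+\sqrt2)\,\kappa\,2^{k/2}\sqrt{3m}.$$
Therefore
$$\Delta_k=\frac{|\Omega|\,\|f_k^\perp\|^2}{(3m2^k)^2}\le\frac{(1+\sqrt2)^2}{3}\,\frac{\kappa^2|\Omega|}{m2^k},$$
and $(1+\sqrt2)^2/3<2$. Finally, each zero of $q_k$ contributes $1/|\Omega|$ to $\Delta_k$. $\square$

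## Appendix C: Proof of Theorem 2

### 1. Circuit lengths

We first check that $SL_2(F)$ acts transitively on the set $\Omega$ of pair settings. It is transitive on lines. Its diagonal matrices act on $L_Z\cong F$ by all nonzero scalars, and hence transitively on the subgroups of index two. The subgroup $\langle Z_1,\dots,Z_{n-1}\rangle$ lies in two bases other than $L_Z$, obtained by adjoining $X_0$ or $Y_0$. The rotation $\mathrm S^{\otimes n}$ exchanges these two.

Let $\Sigma_a$ consist of the two settings $(L_a,L')$ in which qubits $1,\dots,n-1$ are read along $a$ and qubit $0$ along another axis. These six settings are the circuits of length zero. Since $w_a$ fixes $L_a$ pointwise, it preserves $\Sigma_a$.

Lemma 2 now applies with $m=2$ and $|\Omega|=2(d^2-1)$. For $n\ge20$ and $k\le4n+9$, the ceiling in Eq. (5) is at most $9$, so $\Delta_k\le162\cdot2^{2n-k}$. At $k=4n+9$, the number of settings not reached is at most $324/512<1$. The average length is at most
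$$2n+\sum_{j\ge0}\min(1,162\cdot2^{-j})<2n+10 .$$

### 2. Unbiasedness and variance

For completeness, we verify the statistical properties found in Ref. [4]. Let $O$ be traceless. In the basis $L$, the vectors of the settings $(L,L')$ are $(|x\rangle+c|y\rangle)/\sqrt2$. Each pair $x<y$ and each $c\in\{\pm1,\pm i\}$ occurs once. Flipping bit $0$ of the outcome changes $c$ to $-c$.

The probability of this outcome and the corresponding estimate are
$$\frac{\tfrac12(\rho_{xx}+\rho_{yy})+\operatorname{Re}(c\rho_{xy})}{2(d^2-1)},\qquad \hat O=\frac{2(d^2-1)}d\operatorname{Re}(cO_{xy}).$$
When we sum over $c$, odd terms vanish and $\sum_c\operatorname{Re}(cu)\operatorname{Re}(cv)=2\operatorname{Re}(u\bar v)$. Using Eq. (1), we find
$$\mathbb E\,\hat O=\frac1d\sum_L\sum_{x\ne y}O_{xy}\rho_{yx}=\frac{(d+1)\operatorname{tr}(O\rho)-\operatorname{tr}(O\rho)}d=\operatorname{tr}(O\rho),$$
and
$$\mathbb E\,\hat O^2=\frac{2(d^2-1)}{d^2}\sum_L\sum_{x\ne y}\rho_{xx}|O_{xy}|^2\le2\sum_L\sum_x\rho_{xx}(O^2)_{xx}\le4\operatorname{tr}(O^2).\qquad\square$$

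## Appendix D: Circuit synthesis

For $c\in\mathbb F_2$, define the Tillich–Zémor matrices
$$T_c=\begin{pmatrix}t+c&1\\1&0\end{pmatrix}.$$
At $t=\theta$, each $T_c$ is an element of $SL_2(\mathbb F_2)$ times $w_Z$. Thus $T_c$ and its inverse each cost one use of the module.

### 1. A continued-fraction criterion

The following lemma is essentially the criterion of Refs. [12, 13]. A prime denotes the derivative in $t$.

**Lemma 3.** Let $s\in\mathbb F_2[t]$ be squarefree of degree $l\ge1$, with $s(0)=s(1)=1$. Consider the congruence
$$r^2+(t^2+t)\,s'\,r+1\equiv0 .\tag{9}$$

(a) If Eq. (9) is solvable modulo all but one of the irreducible factors of $s$, then it is solvable modulo the remaining factor.

(b) If $r$ solves Eq. (9) modulo $s$ and $\deg r<l$, then $(s,r)^T=T_{c_l}\cdots T_{c_1}(1,0)^T$. The bits $c_i$ are found by Euclid's algorithm.

*Proof.* (a) The polynomial $g=(t^2+t)s$ is squarefree and has degree at least two. Lagrange interpolation therefore gives $\sum_{g(\alpha)=0}1/g'(\alpha)=0$. The roots $0$ and $1$ each contribute $1$, and these contributions cancel.

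Modulo an irreducible factor $\pi$ of $s$, Eq. (9) reads $r^2+g'r+1=0$. It is solvable exactly when $1/g'$ has absolute trace zero, that is, when $\sum_{\pi(\alpha)=0}1/g'(\alpha)=0$. These traces sum to zero over the factors of $s$, which proves (a).

(b) Put
$$Q(s,r)=s^2+r^2+\big((t^2+t)sr\big)'.$$
This expression is symmetric in $s$ and $r$. Direct substitution shows that it is unchanged by $s\mapsto s+r$ and by $s\mapsto s+tr$.

Every derivative in $\mathbb F_2[t]$ is a square, so $Q+1$ is a square. By Eq. (9) it is divisible by $s$, and hence by $s^2$. Its degree is at most $2l$, and it vanishes at $t=0$ while $s$ does not. Therefore $Q=1$.

Now consider any pair with $Q(s,r)=1$ and $\deg r<\deg s=l$. If $l=0$, the pair is $(1,0)$. Otherwise the term $t^{2l}$ of $s^2$ must cancel, which forces $\deg r=l-1$. Then $s=(t+c)r+r_1$ with $\deg r_1<\deg r$. We have $(s,r)^T=T_c(r,r_1)^T$ and $Q(r,r_1)=1$, and induction on $l$ completes the proof. $\square$

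### 2. Proof of Proposition 2

Apply Lemma 3 to the given irreducible polynomial $s=p$. By part (a), Eq. (9) has a solution. It can be found by linear algebra over $\mathbb F_2$, because squaring is linear. Part (b) then gives bits $c_1,\dots,c_n$.

By the three-term recurrence for tridiagonal determinants, the first entry of $T_{c_n}\cdots T_{c_1}(1,0)^T$ is the characteristic polynomial of $B$ with $h=(c_1,\dots,c_n)$. $\square$

### 3. Proof of Theorem 3

The three lines $L_a$ need no pulse. Every other line is $F(1,\lambda^2)$ for some $\lambda\in F\setminus\mathbb F_2$. As in Ref. [10], we apply Lemma 3 to a multiple of $p$. Here we choose the cofactor according to the target.

1. Sample polynomials $\pi$ of degree $l=2n+2\lceil\log_2n\rceil+O(1)$ subject to
$$\pi(\theta)=\frac{\lambda+\lambda^{-1}}{(\theta^2+\theta)\,p'(\theta)},\tag{10}$$
until one is irreducible. Put $s=p\pi$.
2. By Eq. (10), the value $r(\theta)=\lambda$ solves Eq. (9) modulo $p$. By Lemma 3(a), there is also a solution modulo $\pi$. Combine the two by the Chinese remainder theorem.
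3. Use Lemma 3(b) to obtain a product $M$ of $n+l$ matrices $T_c$. At $t=\theta$, it satisfies $Mu_X=(0,\lambda)$.
4. Output the word $M\sigma_XM^{-1}$, applied to $L_X$.

Since $\det M=1$, this word is the map $u\mapsto u+\det(Mu_X,u)\,Mu_X$. It sends $(1,0)$ to $(1,\lambda^2)$. The corresponding circuit (2) therefore measures the target line, and it has length $2(n+l)=6n+O(\log n)$.

It remains to bound the cost of step 1. By Weil's theorem (see Ref. [21]), each nonzero residue class modulo $p$ contains
$$\frac{2^l}{l\,(2^n-1)}+O\!\Big(\frac{n\,2^{l/2}}{l}\Big)$$
irreducible polynomials of degree $l$, with an absolute implied constant. The right-hand side of Eq. (10) is nonzero. For a large enough additive constant in $l$, at least a fraction $1/(2l)$ of the $2^{l-n}$ candidates is thus irreducible. The expected number of trials is $O(n)$, and all other operations take polynomial time. $\square$
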